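\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tap}{\mathsf{tap}}
\newcommand{\rul}{\mathsf{rul}}

\begin{document}

\title{Multiclass Regularization Paths Have Exponential Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The regularization path of a learning problem can have exponentially many linear pieces, although observed paths are short. For the Lasso, smoothed analysis explains this gap: a little noise in the data makes the path polynomial. In this paper, we show that this explanation fails for multiclass support vector machines. We construct training sets with $C$ classes and $C^{O(1)}$ points whose paths keep $2^{\Omega(C)}$ pieces when every point is moved arbitrarily by up to a fixed constant distance. For $n$ points in any fixed dimension $d\ge12$, with inverse polynomial noise and $C$ between a constant and a small power of $n$, we show that the smoothed complexity is $n^{\Theta(C)}$, as in the worst case. On the same data, multinomial logistic regression changes its prediction at one test point exponentially often along its path.
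\end{abstract}

\section{Introduction}

A regularized classifier depends on a parameter that balances training loss against the size of the model. For support vector machines (SVMs) and the Lasso, the solution is piecewise linear in this parameter, and homotopy algorithms compute the entire \emph{regularization path} piece by piece~\cite{Efron,Hastie}. In experiments the number of pieces grows about linearly with the size of the problem. In the worst case it is exponential~\cite{GJM,MY}.

The usual explanation is that the bad instances rest on numerical coincidences which noisy data do not have. Li and Singer~\cite{LS} made this rigorous for the Lasso by proving a polynomial bound under Gaussian perturbation, and they expected their framework to extend to SVMs. We study this question for the standard multiclass SVMs of Weston and Watkins~\cite{WW} and of Crammer and Singer~\cite{CS}. Is the expected number of pieces polynomial in the size of the training set and the inverse noise level?

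We prove that it is not. There are training sets in the unit ball whose paths are exponentially long in the number of classes $C$ after \emph{every} perturbation of a small constant size. In fixed dimension we determine the smoothed complexity up to a constant factor in the exponent. It is $n^{\Theta(C)}$, which also rules out bounds of the form $f(C)\,\mathrm{poly}(n,1/\sigma)$, where $\sigma$ is the noise level. The long path is visible in the predictions: the predicted label of one test point changes exponentially often, and the single regularization parameter shatters $\Omega(C)$ test points. These statements about predictions also hold for the squared hinge and multinomial logistic losses.

\section{Smoothed Analysis}

Spielman and Teng~\cite{ST} introduced smoothed analysis to explain the speed of the simplex method. An adversary chooses an instance, noise is added to it, and the cost is averaged over the noise. For an SVM, we take the cost to be the number of linear pieces of the path. This is a lower bound on the running time of any algorithm that lists them.

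\begin{definition}
Take at most $n$ points in the unit ball of $\mR^d$, labeled by $C$ classes that all occur, and add independent $\mathcal N(0,\sigma^2I)$ noise to each point. The \emph{smoothed complexity} $N(n,C,d,\sigma)$ is the supremum, over all such training sets, of the expected number of linear pieces of the path.
\end{definition}

The noise vector has length about $\sigma\sqrt d$. Thus $\sigma=c/\sqrt d$ describes noise whose length is a constant fraction of the radius of the data.

\subsection{Related Work}

Hastie \emph{et al.}~\cite{Hastie} gave a path algorithm for the binary SVM and reported a linear number of pieces. Lee and Cui~\cite{LC} extended it to a multiclass formulation with a different loss from those studied here. G\"artner, Jaggi and Maria~\cite{GJM} built a binary instance with $2d+2$ points and $\Theta(2^d)$ pieces from the Goldfarb cube. Mairal and Yu~\cite{MY} found the exact worst case for the Lasso, which is also exponential. Both constructions require precisely specified data. Paths that are only approximately optimal in objective value can be much shorter~\cite{GJL,MY}.

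The closest earlier results are the smoothed upper bounds for the Lasso with an $n\times d$ design, $n\ge d$, and noise of variance $\sigma^2/n$. Li and Singer~\cite{LS} obtain $O(n^{1.1}(d/\sigma)^6)$ pieces with constant probability. Sharma~\cite{Sharma} obtains $\tilde O(nd^{5/2}/\sigma^2)$ in expectation. For binary classification, Blum and Dunagan~\cite{BD} show that perturbed data are unlikely to be separable with less than inverse polynomial margin. We know of no earlier smoothed bound for multiclass paths.

Our construction uses two known devices. Composing sawtooth maps to obtain exponentially many oscillations is the idea behind the depth separations of Telgarsky~\cite{Tel}. To place many classes in a fixed dimension, we use the neighborliness of the moment curve~\cite{Gale}. The main new step is to arrange the classes so that additive noise in the data acts as \emph{relative} noise on quantities of very different sizes. Relative perturbations were proposed for linear programs in~\cite{ST}, and their limitations there are discussed in~\cite{BBHK}.

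\section{Large Margin Multiclass Classifiers}

The training set consists of points $x_i\in\mR^D$ with labels $y_i\in\{0,\ldots,C-1\}$.\footnote{We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for standard basis vectors, and $\mathbf 1=(1,1,1)$.} A classifier $W=(w_0,\ldots,w_{C-1})$ predicts the class with the largest score $\ip{w_c}{x}$. The \emph{margins} of the $i$-th point are the entries of
\[ m_i(W)=\big(\ip{w_{y_i}-w_c}{x_i}\big)_{c\ne y_i}. \]
For a parameter $t>0$, training minimizes
\begin{equation}\label{eq:obj}
\frac12\sum_c\|\Pi w_c\|^2+tL(W),\qquad L(W)=\sum_i\ell(m_i(W)).
\end{equation}
We treat two variants together. Without offsets, $D=d$ and $\Pi$ is the identity. With offsets, $D=d+1$, every point has an unperturbed last coordinate equal to $1$, and $\Pi$ sets the last coordinate to zero.

The Weston--Watkins SVM uses $\ell(m)=\sum_c[1-m_c]_+$ and the Crammer--Singer SVM uses $\ell(m)=\max_c[1-m_c]_+$. More generally, we call a convex loss $\ell\ge0$ \emph{admissible} if
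\begin{equation}\label{eq:loss1}
\min_c m_c\ge\tfrac12-2\ell(m),\qquad \ell(m)\le 2C\exp(-\min_c m_c),
\end{equation}
and if, whenever each entry of $m'$ either equals the corresponding entry of $m$ or is at least $M$,
\begin{equation}\label{eq:loss2}
\ell(m')\le\ell(m)+2Ce^{-M}.
\end{equation}
Both SVM losses are admissible. So are the squared hinge loss $\sum_c[1-m_c]_+^2$ and the logistic loss $\log(1+\sum_ce^{-m_c})$. This follows from the scalar inequalities $[1-a]_+\le e^{-a}$, $\frac34-a\le[1-a]_+^2\le2e^{-a}$ and $\log(1+e^{-a})\ge\log2-a/2$.

Since every class occurs, the first inequality in \eqref{eq:loss1} bounds the differences of offsets on sublevel sets of \eqref{eq:obj}, so a minimizer $W(t)$ exists. After minimizing over the offsets, the objective is strongly convex. Hence $\Pi W(t)$ is unique and continuous in $t$. This curve is the regularization path.

The loss depends only on the differences $v_k=w_k-w_0$, which we collect in $V=(v_k)_{k\ne0}$. From now on the \emph{score} of class $k$ is $\ip{v_k}{x}$, and class $0$ has score zero. Minimizing over $w_0$ shows that $V(t)$ minimizes $R(V)+tL(V)$, where
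\begin{equation}\label{eq:R}
R(V)=\frac12\sum_k\|\Pi v_k\|^2-\frac1{2C}\Big\|\sum_k\Pi v_k\Big\|^2 .
\end{equation}
This quadratic form lies between $\frac1{2C}\sum_k\|\Pi v_k\|^2$ and $\frac12\sum_k\|v_k\|^2$.

\section{Training Sets That Withstand Perturbation}\label{sec:construction}

Moving a point by $\rho$ changes the score of class $k$ by at most $\rho\|v_k\|$, however large the other weights are. We will force the norms $\|v_k\|$ to lie on geometrically separated scales, so that each class is disturbed only in proportion to its own size. Two chains of classes produce a ratio that sweeps an interval as $t$ grows. A third chain applies a sawtooth map to this ratio repeatedly.

Fix an integer $p\ge2$, which sets the number of teeth, and let
\[ q=c_0p^2,\qquad K=\lfloor C/33\rfloor,\qquad \Lambda=q^K . \]
Here $c_0$ is a sufficiently large absolute constant. In all error estimates below, $O(\cdot)$ hides absolute constants that do not depend on $c_0$.

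\paragraph{Classes and rules.}
We divide the nonzero classes into three chains: the \emph{folds} $1,\ldots,K$, then $5K+2$ \emph{rulers}, and finally $C-6K-3$ \emph{drivers}. For $K\ge5$ there are at least $26K+2$ drivers. The \emph{parent} of a class is its predecessor in its chain, if it has one. Let $\rul$ be the last ruler and $\tap$ the driver in position $13K+2$. Fold $1$ is given the two parents $\tap$ and $\rul$. The undirected parent graph is a tree, and we color it properly with two colors.

Each class $k\ne0$ will have a \emph{state} $z_k\in\mR^3$ and a \emph{size} $s_k=\ip{\mathbf 1}{z_k}$. A \emph{rule} of class $k$ is an inequality $z_{k,i}\ge\ip{\phi}{z_j}$, where $j$ is a parent of $k$. The rules are as follows.
\begin{enumerate}
\item Every class has the \emph{sign rules} $z_{k,i}\ge0$ for $i=1,2,3$. These involve no parent.
\item A ruler or driver $k$ with parent $j$ has $z_{k,i}\ge qs_j$ for $i=1,2,3$.
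\item Fold $1$ has $z_{1,1}\ge q^{-2}s_\tap$, $z_{1,2}\ge q^{-2}s_\rul$ and $z_{1,3}\ge q^{-2}s_\rul$.
\item Fold $k+1$ has $z_{k+1,3}\ge q^{-2}z_{k,3}$ and, for each integer $|\nu|\le2p$,
\[ z_{k+1,i}\ge q^{-2}\big[6\nu p\,(z_{k,1}-z_{k,2})+(1-\nu^2/p^2)\,z_{k,3}\big], \]
where $i=1$ for even $\nu$ and $i=2$ for odd $\nu$.
\end{enumerate}
Thus $\|\phi\|\le2q$ for rulers and drivers, and $\|\phi\|\le1/(2q)$ for folds.

\paragraph{Addresses.}
In the last $D-7$ coordinates we choose vectors $a_k$ and $\xi_{jk}$, for nonzero classes $j,k$ that may coincide. We require that $\|a_k\|\le2$, that $\|\xi_{jk}\|\le6$, that $\xi_{jk}$ has last coordinate $1$, and that
\[ \ip{a_j}{\xi_{jk}}=\ip{a_k}{\xi_{jk}}=0,\qquad \ip{a_l}{\xi_{jk}}\le-\Delta\quad\text{for } l\notin\{j,k\}. \]
We use one of two choices.
\begin{itemize}
\item[(A)] For a suitable $D=\Theta(\log C)$ there are unit vectors $b_k\in\mR^{D-8}$ whose pairwise inner products are at most $1/10$ in absolute value. Take $a_k=(b_k,-1)$ and $\xi_{jk}=\big((b_j+b_k)/(1+\ip{b_j}{b_k}),\,1\big)$. Then $\Delta=1/2$ works.
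\item[(B)] For any fixed $D\ge12$, put $\theta_k=k/(2C)$ and use only the last five coordinates. Take $a_k=-(1,\theta_k,\ldots,\theta_k^4)$, and let $\xi_{jk}$ list the coefficients of $(\theta-\theta_j)^2(\theta-\theta_k)^2$ by increasing degree. Then $\Delta=(2C)^{-4}$ works.
\end{itemize}
Let $E_k$ embed $\mR^3$ into coordinates $1,2,3$ or $4,5,6$, according to the color of $k$. Put $\kappa_k=-3$ for drivers and $\kappa_k=3$ for the other classes, and define
\[ B_kz=\ip{\mathbf 1}{z}\,(a_k+\kappa_ke_7)+E_kz,\qquad z_k=E_k^Tv_k . \]
Then $E_k^TB_k=I$ and $\|B_kz\|\le4\|z\|_1$. The states are linear functions of $\Pi W$, so they are continuous along the path. The training points will force $v_k\approx B_kz_k$ and will enforce the rules approximately.

\paragraph{Points.}
Set
\[ \tau=\Delta/q^2,\qquad \eta=\tau/q^4,\qquad \rho=\tau\eta/q=\Delta^2/q^9 . \]
Let $\mathcal U=-\mathcal U$ be a $\frac12$-net of the unit sphere of the first $D-1$ coordinates, with at most $2\cdot5^{D-1}$ elements. Each class $k\ne0$ \emph{owns} the following labeled \emph{sites}.
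\begin{itemize}
\item A rule $z_{k,i}\ge\ip{\phi}{z_j}$ gives the site $\xi_{jk}+\tau(E_ke_i+E_j\phi)$, and a sign rule gives $\xi_{kk}+\tau E_ke_i$. These sites have label $k$.
\item Each $u\in\mathcal U$ gives two \emph{guards} $\xi_{kk}+\tau(u-E_kB_k^Tu\pm\eta E_k\mathbf 1)$. The label is $k$ for the sign $+$ and $0$ for the sign $-$.
\end{itemize}
Let $n_0$ be the number of sites, $G=64Cn_0$ and $\mu=G^5$. The training set has one copy of each site owned by a driver and $\mu$ copies of every other site. For each fold $k$ we also define a \emph{test point} $\xi_{kk}+\tau E_k(e_1-e_2)$, with owner and label $k$.

A \emph{$\rho$-perturbation} moves each training and test point by at most $\rho$. Different copies of a site may move differently. All perturbed points have norm at most $7$. The number $n$ of training points and $1/\rho$ are both at most $(qC)^{O(1)}$. Hence there is a constant $C_0$, depending on $D$ in case (B), such that for $C\ge C_0$ and all $p$,
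\begin{equation}\label{eq:small}
q,\ C,\ \mu,\ n,\ 1/\tau,\ 1/\rho\ \le\ \Lambda^{1/10}.
\end{equation}
We assume $C\ge C_0$ from now on, with $C_0$ large enough that $K\ge5$.

A nonzero class is a \emph{bystander} at a point if it is neither the owner nor the parent named in the point's rule. At an unperturbed point $\bar x$, the \emph{ideal score} of class $k$ in a state $z$ of size $s$ is
\begin{equation}\label{eq:ideal}
\ip{B_kz}{\bar x}\ \begin{cases}
=\tau z_i & \text{for the owner of a rule site,}\\
=\tau\ip{\phi}{z} & \text{for the parent at a rule site,}\\
=\pm\tau\eta s & \text{for the owner of a guard,}\\
=\tau(z_1-z_2) & \text{for the owner of a test point,}\\
\le-\Delta s/2 & \text{for a bystander, if } z\ge0 .
\end{cases}
\end{equation}
In this display $z_i$ is the $i$-th entry of $z$. The last case holds because $\bar x$ is within $O(q\tau)=O(\Delta/q)$ of its address $\xi_{jk}$.

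\section{Theoretical Analysis}

\subsection{Proof of the Lower Bound}

We first show that every $\rho$-perturbation of this training set has a long path. The estimates that turn optimality into statements about the states are proved in the appendix. The central one is Lemma~\ref{lem:track}, by which each fold takes nearly the smallest state that its rules allow.

\begin{theorem}\label{thm:main}
Let $\ell$ be admissible, $p\ge2$ and $C\ge C_0$. For every $\rho$-perturbation of the points of Section~\ref{sec:construction}, with or without offsets, the minimizers of \eqref{eq:obj} have the following properties.
\begin{itemize}
\item[(i)] There are $(4p)^{K-1}$ intervals of $t$ with disjoint interiors such that the $K$-th test point is classified correctly at one end of each interval and incorrectly at the other.
\item[(ii)] For every subset of the $K$ test points, there is a $t$ at which exactly these test points are classified correctly.
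\item[(iii)] If the path is piecewise linear, it has at least $(4p)^{K-1}$ pieces.
\end{itemize}
\end{theorem}

\begin{proof}
We work in the interval $[t_1,t_2]$ given by Lemma~\ref{lem:window}. There $s_\rul\ge\Lambda^5$. By Lemmas~\ref{lem:rigid} and~\ref{lem:window}, rulers and folds satisfy $\|v_k\|\le5s_k$, and $\|v_\tap\|\le6s_\tap$ whenever $s_\tap\ge\Lambda$.

For a fold $k$, let $\Phi_k\in\mR^3$ have as its $i$-th entry the largest right-hand side among the rules for $z_{k,i}$. Let $\omega_k=q^{-2}\sum_j\|v_j\|$, with the sum over the parents of $k$. Lemma~\ref{lem:track}(b) states that
\begin{equation}\label{eq:track}
\omega_k\ge\Lambda^2\ \text{ and }\ \|\Phi_k\|_\infty\le5\omega_k\quad\Longrightarrow\quad z_k=\Phi_k+O(\omega_k/q).
\end{equation}
We call fold $k$ \emph{regular} if $z_{k,3}\ge\Lambda^5q^{-3k}$ and $\|v_k\|\le60z_{k,3}$. In that case we put
\[ r_k=3p^2\,\frac{z_{k,1}-z_{k,2}}{z_{k,3}} . \]
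A continuous function \emph{traverses} $[a,b]$ on a closed interval if it takes the values $a$ and $b$ at the two ends, in either order, and lies in $(a,b)$ in the interior. A continuous function on an interval that takes both a value at most $a$ and a value at least $b$ traverses $[a,b]$ on some subinterval.

\emph{The first fold.} Let $\vartheta=s_\tap/s_\rul$. At $t_1$ we have $s_\tap\le\Lambda$, so $\vartheta\le1/2$. At $t_2$ we have $s_\tap\ge\Lambda^{13}$, and Lemma~\ref{lem:track}(a) gives $s_\rul=O(\Lambda^{12}+s_\tap/q)$, so $\vartheta\ge2$. Take an interval on which $\vartheta$ traverses $[1/2,2]$. On it, $\Phi_1=q^{-2}s_\rul(\vartheta,1,1)$ and $\omega_1=\Theta(q^{-2}s_\rul)$. Since $|s_j|\le\sqrt3\|v_j\|$ for every class, \eqref{eq:track} applies and yields
\[ z_1=q^{-2}s_\rul\big((\vartheta,1,1)+O(1/q)\big). \]
So fold $1$ is regular and $r_1=3p^2(\vartheta-1)+O(p^2/q)$. The error is at most $1$ by the choice of $c_0$. Therefore $r_1$ traverses $[-2,2]$ on a subinterval.

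\emph{The inductive step.} Let $k<K$, and suppose that fold $k$ is regular on an interval $I$ on which $r_k$ traverses $[-2,2]$. The bracket in rule 4 equals $z_{k,3}\big(1+r_k^2-(r_k-\nu/p)^2\big)$. Define
\[ f_i(r)=1+r^2-\min\{(r-\nu/p)^2:\ |\nu|\le2p,\ \nu\equiv i \bmod 2\},\qquad i=0,1 . \]
On $[-2,2]$ we have $0\le f_i\le5$, so on $I$
\[ \Phi_{k+1}=q^{-2}z_{k,3}\,\big(f_0(r_k),f_1(r_k),1\big). \]
Regularity gives $\Lambda^2\le q^{-2}z_{k,3}\le\omega_{k+1}\le60q^{-2}z_{k,3}$. By \eqref{eq:track},
\[ z_{k+1}=q^{-2}z_{k,3}\Big(\big(f_0(r_k),f_1(r_k),1\big)+O(1/q)\Big). \]
In particular $z_{k+1,3}\ge q^{-3}z_{k,3}$ and $s_{k+1}\le12z_{k+1,3}$. Thus fold $k+1$ is regular on $I$, and
\[ r_{k+1}=3p^2\big(f_0(r_k)-f_1(r_k)\big)+O(p^2/q). \]
The constant does not depend on $k$, and the error is again at most $1$. When $r_k=\nu/p$, the main term is $3(-1)^\nu$.

For each of the $4p$ cells $[\nu/p,(\nu+1)/p]$ with $-2p\le\nu<2p$, choose a subinterval of $I$ on which $r_k$ traverses the cell. These subintervals have disjoint interiors. Each has $r_{k+1}\le-2$ at one end and $r_{k+1}\ge2$ at the other, so it contains an interval on which $r_{k+1}$ traverses $[-2,2]$.

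By induction, every sequence of $K-1$ cells gives an interval on which all folds are regular, $r_1,\ldots,r_{K-1}$ lie in the given cells, and $r_K$ traverses $[-2,2]$. These $(4p)^{K-1}$ intervals have disjoint interiors.

\emph{Predictions.} Suppose that fold $k$ is regular and $|r_k|\ge1$. By \eqref{eq:ideal} and Lemma~\ref{lem:rigid}(b), its score at its test point is
\[ \tau z_{k,3}\big(r_k/(3p^2)+O(q^{-4})\big). \]
This has the sign of $r_k$ and absolute value at least $\tau\Lambda^2/q\ge\Lambda$. Class $0$ has score zero. Every other class is a bystander and has score at most $O(\mu/\tau)<\Lambda$. Hence the point is classified correctly if $r_k\ge1$ and incorrectly if $r_k\le-1$. This proves (i). For (ii), choose each cell inside $[1,2]$ or $[-2,-1]$ as required, and take the appropriate end of the resulting interval.

\emph{Pieces.} The quantity $z_{K,1}-z_{K,2}$ is a linear function of $\Pi W(t)$, and it has opposite signs at the two ends of each of our intervals. Its first zero in such an interval belongs to a piece on which it does not vanish identically. Such a piece contains at most one zero, which proves (iii).
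\qed
\end{proof}

The proof never needs the errors to remain small when the sawtooth maps are composed. It only needs each tooth to overshoot $[-2,2]$. This is why, with addresses (A), the radius $\rho$ does not shrink as the number of folds grows.

\subsection{Analysis of Smoothed Complexity}

We now specialize to Gaussian noise and compare Theorem~\ref{thm:main} with a worst-case count obtained from a hyperplane arrangement.

\begin{theorem}\label{thm:smooth}
The following hold for the Weston--Watkins and Crammer--Singer SVMs, with or without offsets.
\begin{itemize}
\item[(a)] There is an absolute constant $c>0$ such that, for every large $C$, there are $n=C^{O(1)}$ and $d=O(\log C)$ with
\[ 2^{\Omega(C)}\le N(n,C,d,\sigma)\le2^{O(C\log^2C)}\qquad\text{for all }\sigma\le c/\sqrt d . \]
\item[(b)] For every fixed $d\ge12$ and $a>0$, there are $c>0$ and $C_1$ such that
\[ N(n,C,d,\sigma)=n^{\Theta(C)}\qquad\text{whenever } C_1\le C\le n^c\text{ and }\sigma\le n^{-a}. \]
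\end{itemize}
\end{theorem}

\begin{proof}
For the upper bounds, fix any training set. In $\mR^{CD}$, consider the hyperplanes on which a margin equals $1$ or two margins of the same point are equal. There are at most $nC^2$ of them, so their arrangement has at most $(2nC^2+1)^{CD}$ relatively open faces. On a face $F$, the subdifferential of $L$ is a fixed convex set $\partial_F$. The pairs $(W,t)$ for which $W\in F$ minimizes \eqref{eq:obj} form the convex set
\[ \{(W,t):\ W\in F,\ t>0,\ -\Pi W\in t\,\partial_F\}. \]
Its image under $(W,t)\mapsto(\Pi W,t)$ is a convex subset of the graph of the path. It is therefore the graph of an affine function on an interval. These images cover the graph, so the path is piecewise linear with at most $(2nC^2+1)^{CD}$ pieces. This gives both upper bounds.

For the lower bounds, divide the features of Section~\ref{sec:construction} by $7$. This puts them in the unit ball and only rescales the weights and the parameter $t$. By Gaussian concentration, with probability at least $1-1/n$ all noise vectors have norm at most $\sigma(\sqrt d+2\sqrt{\log n})$. If this is at most $\rho/7$, Theorem~\ref{thm:main} gives $N\ge\frac12(4p)^{K-1}$.

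For (a), use addresses (A) with $p=2$. Then $\rho$ is an absolute constant and $\log n=O(d)$. For (b), use addresses (B) with $p=\lfloor n^c\rfloor$. The number of points and $1/\rho$ are then $n^{O(c)}$. For small enough $c$, there are at most $n$ points and the noise condition holds, while $(4p)^{K-1}=n^{\Omega(C)}$.
\qed
\end{proof}

The construction also shows that the margin bound of Blum and Dunagan~\cite{BD} has no multiclass version that is polynomial in $C$. The proof of Lemma~\ref{lem:window} exhibits one classifier that separates every $\rho$-perturbation of the data. It also shows that any classifier with all margins at least $1$ has norm $p^{\Omega(C)}$. With addresses (A) and $p=2$, the points thus lie at constant distance from a separating boundary, and yet the normalized multiclass margin stays exponentially small under perturbation.

\section{Conclusion}

We have shown that noise in the features does not make the path of a multiclass SVM polynomially long. Paths with $2^{\Omega(C)}$ pieces survive arbitrary perturbations of constant size. In fixed dimension, inverse polynomial noise can reduce the worst-case exponent by at most a constant factor. The same data make the predictions of multinomial logistic regression oscillate exponentially often.

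The construction needs the number of classes to exceed a large constant, so it says nothing about the binary SVM. Its oscillations also occur at exponentially large $t$, that is, under very weak regularization. Two questions remain open here. One is whether, for each fixed $C$, the smoothed complexity is polynomial in $n$, $d$ and $1/\sigma$. The other is whether the part of the path with polynomially bounded $t$ has polynomial smoothed complexity for all $C$.

\section*{Appendix}

Throughout the appendix, an admissible loss and a $\rho$-perturbation are fixed. For $h\ge0$, we say that class $k$ is \emph{$h$-respected} by $V$ if every site owned by $k$ has a copy whose margins are all at least $-h$.

\begin{lemma}\label{lem:rigid}
Let $k$ be $h$-respected, and put $\delta_k=\eta\|v_k\|+h/\tau$.
\begin{itemize}
\item[(a)] We have $\|v_k-B_kz_k\|=O(\delta_k)$, $z_{k,i}\ge-O(\delta_k)$ for each $i$, and $\|v_k\|\le5s_k+O(h/\tau)$.
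\item[(b)] At every training or test point, the score of $k$ is within $O(\delta_k)$ of its ideal score. Where $k$ is a bystander, its score is at most $O(h/\tau)$.
\item[(c)] If a parent $j$ of $k$ is also $h$-respected, every rule between them satisfies
\[ z_{k,i}\ge\ip{\phi}{z_j}-O\big((\|v_k\|+\|v_j\|)/q^4+h/\tau^2\big). \]
If in addition $k$ is a ruler or driver and $s_j>h/\tau^2$, then $s_k\ge qs_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\varepsilon=v_k-B_kz_k$. The scores of $k$ at the two unperturbed guards for $u$ are exactly
\[ \ip{\varepsilon}{\xi_{kk}+\tau u}\pm\tau\eta s_k . \]
Some perturbed copy of the first guard has score at least $-h$, and some copy of the second has score at most $h$. Therefore
\[ |\ip{\varepsilon}{\xi_{kk}+\tau u}|\le\tau\eta s_k+h+\rho\|v_k\|=O(\tau\delta_k). \]
Using both $u$ and $-u$ gives $|\ip{\varepsilon}{\xi_{kk}}|=O(\tau\delta_k)$ and $|\ip{\varepsilon}{u}|=O(\delta_k)$. Since $\mathcal U$ is a $\frac12$-net, the first $D-1$ coordinates of $\varepsilon$ have norm $O(\delta_k)$. Since $\xi_{kk}$ has last coordinate $1$ and norm at most $6$, the last coordinate of $\varepsilon$ is also $O(\delta_k)$.

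The site of a sign rule gives $\ip{\varepsilon}{\xi_{kk}}+\tau z_{k,i}\ge-h-\rho\|v_k\|$, so $z_{k,i}\ge-O(\delta_k)$. Hence
\[ \|v_k\|\le4\|z_k\|_1+O(\delta_k)\le4s_k+O(\eta\|v_k\|)+O(h/\tau). \]
Moving the term $O(\eta\|v_k\|)$ to the left proves (a).

(b) The first claim follows from (a), because points have bounded norm and $\rho\le\eta$. For the second, let $z_k^+$ be the positive part of $z_k$. By (a) and \eqref{eq:ideal}, a bystander scores at most
\[ -\Delta\|z_k^+\|_1/2+O(\delta_k)\le-\Delta\|z_k^+\|_1/2+O(\eta\|z_k^+\|_1+h/\tau)\le O(h/\tau). \]

(c) By (b), the margin of $k$ against $j$ at a copy of the rule's site is
\[ \tau(z_{k,i}-\ip{\phi}{z_j})+O(\delta_k+\delta_j). \]
For some copy this is at least $-h$, which proves the inequality. For a ruler or driver, sum its three rules and use (a) and $s_j>h/\tau^2$. This gives $s_k\ge3qs_j-O([s_k]_+/q^4+s_j)$, so $s_k\ge qs_j$.
\qed
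\end{proof}

We will compare a minimizer with explicit configurations $V^*$. A class $k$ is \emph{comfortable} in $V^*$ if $v_k^*=B_kz_k^*$ and each of its rules holds with slack
\begin{equation}\label{eq:comfort}
z_{k,i}^*-\ip{\phi}{z_j^*}\ge\max\{\Lambda/2,\ \|v_k^*\|/q^3,\ \|v_j^*\|/q^3\}.
\end{equation}
For sign rules, the terms involving $j$ are omitted. A set $\cS$ of nonzero classes is \emph{closed} if it contains all children of its members.

Given the vectors of its parents, the \emph{default value} of class $k$ is
\[ v_k^*=\beta B_k\mathbf 1,\qquad \beta=\Lambda+\gamma\sum_{j\text{ parent of }k}\|v_j^*\|, \]
where $\gamma=4q$ for rulers and drivers and $\gamma=1/q$ for folds. Since $\|\phi\|\le\gamma/2$, every rule has slack at least $\beta/2$. Also $\|v_k^*\|\le12\beta$, so a class with its default value is comfortable. Induction along a chain gives two bounds.
\begin{itemize}
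\item[(D1)] If the ruler or driver chain has default values, its $j$-th class has norm at most $\Lambda q^{2j}$. In particular, the norms of the default rulers sum to at most $\Lambda^{12}$.
\item[(D2)] If the folds $k,\ldots,K$ have default values, their norms sum to $O(C\Lambda+\sum_j\|v_j^*\|/q)$, where $j$ ranges over the parents of $k$.
\end{itemize}

\begin{lemma}\label{lem:comfort}
Let $\cS$ be a closed set of classes that are comfortable in $V^*$. At a training point with label $k\in\cS$, the score of $k$ exceeds that of every other class of $\cS\cup\{0\}$ by at least $\Lambda^{3/4}$. At any other training point, every class of $\cS$ has score at most $-\Lambda^{3/4}$.
\end{lemma}

\begin{proof}
By \eqref{eq:ideal}, a class $k\in\cS$ has ideal score $\tau z_{k,i}^*$ or $\tau\eta s_k^*$ where it is the label. It has ideal score $-\tau\eta s_k^*$ at its guards with label $0$, and at most $-\Delta s_k^*/2$ where it is a bystander. If $k$ is the parent at a rule site, then the label lies in $\cS$ because $\cS$ is closed. The ideal score of the label then exceeds that of $k$ by $\tau$ times the slack of the rule.

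By \eqref{eq:comfort} and \eqref{eq:small}, each of these quantities has absolute value at least $\tau\eta\Lambda/2\ge2\Lambda^{3/4}$. The perturbation changes the score of $k$ by at most $\rho\|v_k^*\|\le4\rho s_k^*$. By \eqref{eq:comfort} and $\rho=\tau\eta/q$, it therefore changes each quantity by a fraction $O(1/q)$ of its value.
\qed
\end{proof}

Let $S$ denote the size of the last driver.

\begin{lemma}\label{lem:window}
There is an interval $[t_1,t_2]$, with $t_2=q^{6C}$, on which every minimizer has the following properties.
\begin{itemize}
\item[(a)] All margins are at least $-\mu$, all rulers and folds are $0$-respected, and $s_\rul\ge\Lambda^5$.
\item[(b)] $S\ge\Lambda^{14}$, $\|v_\tap\|=O(S/\Lambda^{13})$, and the norms of the drivers sum to $O(S)$.
\item[(c)] $s_\tap\le\Lambda$ at $t_1$, and $s_\tap\ge\Lambda^{13}$ at $t_2$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with a growth estimate for the ruler or driver chain. Suppose that every site owned by the chain has a copy with all margins at least $1/4$. Since points have norm at most $7$, the first class of the chain has norm at least $1/28$. By Lemma~\ref{lem:rigid}(a) with $h=0$, its size is at least $1/140\ge1/q$. By Lemma~\ref{lem:rigid}(c),
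\begin{equation}\label{eq:growth}
\text{the $j$-th class of the chain has size at least } q^{j-2}.
\end{equation}

Let $M=2\log G$. Define $V^0$ by giving every driver the vector $-Me_D$, and the rulers and folds their default values. Every driver then has score in $[-2M,-M/2]$ at every point. By Lemma~\ref{lem:comfort}, all margins are at least $M/2$, except at points labeled by a driver, where they are at least $-2M$. There are at most $n_0$ such points, so \eqref{eq:loss1} gives
\[ L(V^0)\le2Cn_0\,(\mu e^{-M/2}+e^{2M})=\mu/16 . \]
By (D1) and (D2), $R(V^0)\le t_0:=\Lambda^{25}$. For $t\ge t_0$, comparison with $V^0$ shows that
\[ L(V(t))\le1+\mu/16\le\mu/8 . \]
By \eqref{eq:loss1}, all margins are then at least $-\mu$. Every site with $\mu$ copies has a copy of loss at most $1/8$, whose margins are at least $1/4$. With \eqref{eq:growth}, this proves (a) for all $t\ge t_0$. The same comparison gives $R(V(t_0))\le\Lambda^{26}$, and so $S\le\sqrt{6C}\,\Lambda^{13}<\Lambda^{14}$ at $t_0$.

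Next, give every nonzero class its default value. This configuration does not depend on the perturbation, all its margins are at least $\Lambda^{3/4}$, and its regularizer is at most $q^{5C}$. Comparison with it gives $L(V(t_2))\le1/8$. So \eqref{eq:growth} applies to the drivers at $t_2$, where $s_\tap\ge\Lambda^{13}$ and $S\ge\Lambda^{26}$. By continuity, there is a last $t_1\in[t_0,t_2]$ at which $S=\Lambda^{14}$, and $S\ge\Lambda^{14}$ on $[t_1,t_2]$.

Finally, apply Lemma~\ref{lem:rigid}(c) with $h=\mu$, noting that $\Lambda>\mu/\tau^2$. A driver that is $i$ places before the last one has size at most $\max\{\Lambda,S/q^i\}$. For $\tap$ we have $i\ge13K$, so $s_\tap\le S/\Lambda^{13}$. These bounds and Lemma~\ref{lem:rigid}(a) give the remaining claims.
\qed
\end{proof}

In the last two lemmas, $t\in[t_1,t_2]$ and $V$ is a minimizer. We write
\[ U=S/C,\qquad g=-\frac1C\sum_{j\text{ driver}}\Pi v_j , \]
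and we let $\hat V$ be $V$ with the drivers set to zero. The next lemma shows that, through the regularizer, the drivers put a positive price on each state coordinate of the other classes.

\begin{lemma}\label{lem:price}
We have $\|g\|=O(U)$. For every ruler or fold $k$, each entry of $B_k^Tg$ is at least $U$, and $\ip{g}{v_k}\ge U\|v_k\|/10$. If $V^*$ agrees with $V$ outside a closed set $\cS$ of rulers and folds, and the classes of $\cS$ are comfortable in $V^*$, then
\begin{equation}\label{eq:compare}
\sum_{k\in\cS}\ip{g}{v_k-v_k^*}\le R(\hat V^*)-R(\hat V)+1 .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\|g\|$ follows from Lemma~\ref{lem:window}(b). By Lemma~\ref{lem:rigid}(a), each driver satisfies $v_j=B_jz_j^++O(\delta_j)$, and the errors sum to $O(\eta S+C\mu/\tau)=O(S/q)$. For a driver $j$ and a ruler or fold $k$, we have $\kappa_j\kappa_k=-9$, so
\[ \ip{B_ke_i}{\Pi B_je_{i'}}\le4-9+1=-4 . \]
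Therefore $\ip{B_ke_i}{g}\ge(4S-O(S/q))/C\ge U$. Applying Lemma~\ref{lem:rigid}(a) to $k$ with $h=0$ gives
\[ \ip{g}{v_k}\ge U\|z_k^+\|_1-O(U\eta\|v_k\|)\ge U\|v_k\|/10 . \]

We claim that every margin that differs between $V$ and $V^*$ is at least $\sqrt\Lambda$ in $V^*$. At a point whose label is outside $\cS$, the label has score at least $-\mu$ and the classes of $\cS$ have score at most $-\Lambda^{3/4}$, so the claim holds.

Now consider a point with label $k\in\cS$. Lemma~\ref{lem:comfort} covers the margins against $\cS\cup\{0\}$. A bystander outside $\cS$ scores at most $O(\mu/\tau)$, while $k$ scores at least $\Lambda^{3/4}$. The only remaining case is the parent $j\notin\cS$ named in the point's rule. If $\lambda$ is the slack of that rule in $V^*$, then Lemma~\ref{lem:rigid}(b) and \eqref{eq:comfort} show that the margin against $j$ is at least
\[ \tau\lambda-O(\rho\|v_k^*\|+\eta\|v_j\|+\mu/\tau)\ge\tau\lambda/2\ge\sqrt\Lambda . \]
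This proves the claim.

Since $t\le q^{6C}\le\Lambda^{240}$, \eqref{eq:loss2} gives $t(L(V^*)-L(V))\le2tnCe^{-\sqrt\Lambda}\le1$. The optimality of $V$ now implies $R(V)\le R(V^*)+1$. Expanding \eqref{eq:R} with the drivers held fixed gives \eqref{eq:compare}.
\qed
\end{proof}

\begin{lemma}\label{lem:track}
The minimizer $V$ has the following properties.
\begin{itemize}
\item[(a)] The norms of the rulers and folds sum to $H=O(\Lambda^{12}+\|v_\tap\|/q)$.
\item[(b)] For a fold $k$, let $\Phi_k$ be the coordinatewise maximum of the right-hand sides of its rules, and let $\omega_k=q^{-2}\sum_j\|v_j\|$, with the sum over its parents. If $\omega_k\ge\Lambda^2$ and $\|\Phi_k\|_\infty\le5\omega_k$, then $z_k=\Phi_k+O(\omega_k/q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replace all rulers and folds by their default values. By (D1) and (D2), the new norms sum to $H^*=O(\Lambda^{12}+\|v_\tap\|/q)$. By Lemma~\ref{lem:window}(b),
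\[ H^*+\|v_\tap\|=O(S/\Lambda^2)=O(U/\Lambda). \]
Since $R(\hat V)\ge0$ and $R(\hat V^*)\le(H^*)^2/2$, Lemma~\ref{lem:price} gives
\[ UH/10\le\|g\|H^*+(H^*)^2/2+1=O(UH^*). \]
This proves (a). It also shows that $H+\|v_\tap\|=O(U/\Lambda)$.

(b) Write $\Phi=\Phi_k$ and $\omega=\omega_k$, and take $\cS=\{k,\ldots,K\}$. Give fold $k$ the vector
\[ v_k^*=B_k\big(\Phi+(\omega/q)\mathbf 1\big), \]
and give the later folds their default values. Then $\|v_k^*\|\le72\omega$ and every rule of $k$ has slack at least $\omega/q$, so \eqref{eq:comfort} holds. By (D2), the norms of the later folds sum to $O(C\Lambda+\omega/q)=O(\omega/q)$.

By the last sentence of (a), $\omega$, $\|\hat V\|$ and $\|\hat V^*\|$ are all $O(U/\Lambda)$. The quadratic form $2R$ lies between zero and the squared Euclidean norm, so
\[ R(\hat V^*)-R(\hat V)\le\tfrac12\|\hat V^*+\hat V\|\,\|\hat V^*-\hat V\|
=O(U/\Lambda)\Big(\omega+\sum_{l\in\cS}\|v_l\|\Big). \]
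Substitute this in \eqref{eq:compare}. For each later fold $l$, the term $\ip{g}{v_l}\ge U\|v_l\|/10$ on the left exceeds the term $O(U\|v_l\|/\Lambda)$ on the right, so both can be dropped. What remains is
\[ \ip{g}{v_k}\le\ip{B_k^Tg}{\Phi}+O(U\omega/q)+O(U\|v_k\|/\Lambda). \]
The left side is at least $U\|v_k\|/10$, so $\|v_k\|=O(\omega)$. Since $v_k=B_kz_k+O(\eta\|v_k\|)$, we obtain
\begin{equation}\label{eq:upper}
\ip{B_k^Tg}{z_k-\Phi}\le O(U\omega/q).
\end{equation}
On the other hand, Lemma~\ref{lem:rigid}(a) and (c) with $h=\mu$ show that every entry of $z_k-\Phi$ is at least
\[ -O\big((\|v_k\|+q^2\omega)/q^4+\mu/\tau^2\big)\ge-O(\omega/q). \]
The three entries of $B_k^Tg$ lie between $U$ and $O(U)$. Together with \eqref{eq:upper}, this shows that every entry of $z_k-\Phi$ is also at most $O(\omega/q)$.
\qed
\end{proof}

\end{document}
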